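# PROCESSING NETWORKS: THE RANK DEFECT OF FORMULATIONS OF THE POTENTIAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koene showed that every basis of a processing network contains a representative spanning tree, and that a subgraph of this shape can nevertheless be singular. Call the largest nullity of such a subgraph the *defect* of the network. Consider the linear program with bounds on all differences of $k\ge 5$ potentials, assumed strictly feasible. A processing network *formulates* it if the feasible flows project onto the feasible differences, each difference being an arc flow up to scale and shift. The following is proved:

1. every formulation, of any size, has defect at least $\lfloor (k-2)/3\rfloor$.
2. the fractions of every formulation satisfy at least $(k-3)(k-4)/6$ independent algebraic relations, apart from summing to one.
3. one formulation has defect at most $\lfloor (k-1)/3\rfloor$ and $(k-1)^2$ such relations.

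So the least defect is determined to within one, and exactly if $k\not\equiv 1 \pmod 3$.

## 1. Introduction

In a processing network certain nodes split or blend their flow in prescribed fractions. Koene [12] gave two reasons for studying these networks. Every linear program can be written as a processing network problem (see also [13]). Moreover, every basis has a graphical description: one arc can be taken from each active process so that these arcs and the basic transportation arcs form a spanning tree. Algorithms for processing networks are found in [3,10,13].

The graphical condition is not sufficient. Fig. 7 of [12] shows a subgraph that satisfies it but is singular, owing to a coincidence among the fractions. That example concerns one network, whereas a linear program has many formulations. One might hope that auxiliary nodes, extra processes and well chosen units always give a formulation in which the graphical condition is exact, or wrong by only a few columns.

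It will be shown that this fails already for a totally unimodular problem, the potential problem on $k$ nodes. Every formulation that carries the potential differences on arcs contains a subgraph that satisfies all conditions of [12] and has nullity at least $\lfloor (k-2)/3\rfloor$. The bound is best possible to within one.

The closest earlier results are qualitative. By Whitney's theorem [17] the problem has no pure network formulation for $k\ge5$; see [1] for conversion to pure networks in general. Results restricting the binary matroids that arise from generic constructions are given in [4,16]. To my knowledge no lower bound on the defect of all formulations of a linear program has been published.

Definitions are given in chapter 2 and known facts are collected in chapter 3. Chapter 4 contains the lower bounds and the construction. They are combined into a theorem in chapter 5.

## 2. Mathematical formulation

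Let $G(N,A)$ be a directed graph with $n$ nodes. A *processing node* $i$ has a set $PA(i)$ of $m_i\ge2$ arcs: its outgoing arcs if it is a *refining node*, its incoming arcs if it is a *blending node*. These sets are disjoint. The arcs of $PA(i)$ have positive real *fractions* $\alpha_a$ with sum one. The other arcs are *transportation arcs* and have fraction one. As in [12], they are assumed to connect all nodes.

A *process* is a set $PA(i)$ or a single transportation arc. Let $J$ be the set of processes and $A_j$ the arc set of process $j$. The flow on $a\in A_j$ is $x_a=\alpha_a\lambda_j$, where $\lambda_j$ is the *level* of $j$. Let $B$ be the incidence matrix of $G$, with $+1$ at the tail and $-1$ at the head of each arc. The constraints are

$$(1)\qquad C\lambda=b,\qquad \underline\lambda\le\lambda\le\overline\lambda,\qquad\text{where } C_j=\sum_{a\in A_j}\alpha_aB_a .$$

Up to column scaling, $C$ is the compact technology matrix of [12]. Its rank is $n-1$.

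A *candidate* is a set $S$ of $n-1$ processes from which representative arcs, one per process, can be chosen to form a spanning tree. Take the arcs of $S$ together with $m_i-1$ arcs of every other set $PA(i)$. The subgraphs so obtained are exactly those described by the theorem of [12]. An omitted arc forces the level of its process to zero. Hence the columns of such a subgraph in the full technology matrix have the same nullity as $C_S$. The *defect* of the network is

$$\delta:=\max\{\,n-1-\operatorname{rank}C_S \mid S\text{ a candidate}\,\}.$$

The converse of Koene's theorem holds in a network if and only if $\delta=0$.

The fractions have $s:=\sum_i(m_i-1)$ degrees of freedom. The *number of relations* among them is

$$\kappa:=s-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\alpha).$$

Fractions with $\kappa=0$ are called *generic*. Almost all choices are generic.

Let $K_k$, $k\ge5$, be the complete graph on $\{0,\dots,k-1\}$, with an arbitrarily oriented edge set $E$. A *tension* is a vector $y$ with $y_{uv}=\pi_u-\pi_v$ for some potentials $\pi$. The *potential problem* is to minimize a linear function subject to

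$$(2)\qquad y\text{ is a tension},\qquad \underline y\le y\le\overline y .$$

It is assumed throughout that some tension satisfies all bounds strictly.

A processing network is a *formulation* of (2) if there are arcs $a_e$ and real numbers $p_e\ne0$ and $q_e$ $(e\in E)$ such that

$$x\mapsto (p_ex_{a_e}+q_e)_{e\in E}$$

maps the feasible flows onto the solutions of (2). The size of the network, the orders $m_i$, the supplies and the capacities are unrestricted. Some restriction on the map is necessary, because every polytope is a linear image of the set of unit flows through parallel arcs.

## 3. Facts on pure networks and matroids

Matroid terminology follows [14]. The column matroid of a matrix $Y$ is $M(Y)$. The cycle matroid of $K_k$ is $M(K_k)$ and its dual is $M^*(K_k)$. The convex hull of the incidence vectors of the bases of $M$ is $P(M)$.

**(F1)** The matrix $B$ is totally unimodular, and each of its submatrices represents a graphic matroid. Minors and direct sums of graphic matroids are graphic [14].

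**(F2)** The minimum weight bases of $M$ are the bases of a direct sum of minors of $M$. So if $M$ is graphic, every face of $P(M)$ is $P(M_1)$ for a graphic matroid $M_1$. The directions of the affine hull of $P(M_1)$ are the vectors with sum zero on every connected component of $M_1$ [7].

**(F3)** The intersection of the independent set polytopes of two matroids is the convex hull of their common independent sets [6].

**(F4)** Let $a$ and $a'$ lie in different summands of a direct sum of graphic matroids, and suppose some basis does not contain both. Take the bases not containing both, and identify $a$ with $a'$. The resulting sets are the bases of a direct sum in which the two summands are replaced by one graphic matroid. This is series connection [14, section 7.1]. (If $a$ is a loop it amounts to deleting $a$. If $a$ is a coloop it amounts to deleting $a'$.)

**(F5)** Two representations of a binary matroid over the same field differ only by row operations and column scaling [2]. In particular, the kernel of a matrix representing $M^*(K_k)$ is the space of tensions, up to scaling of the coordinates.

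## 4. The defect of a formulation

### 4.1. Some properties

The lower bounds use only the following property of a formulation.

**Lemma 1:** If a network is a formulation of (2), then $M(C)$ has a minor $M^*(K_k)$.

**Proof:** Let $Z$ be the set of processes whose level is constant on the solutions of (1). By averaging, there is a solution in which all other levels lie strictly between their bounds. So the directions of the affine hull of (1) form the space $\{\lambda\mid C\lambda=0,\ \lambda_Z=0\}$.

The directions of the affine hull of (2) are all tensions. On this space the coordinates $y_e$ are nonzero and pairwise non-proportional. Hence the arcs $a_e$ lie in distinct processes outside $Z$. Identify these processes with $E$, and put $H=J-Z-E$.

The linear dependencies among the columns $C_E$, modulo the span of $C_H$, are now the tensions up to scaling of coordinates. Their minimal supports are the minimal cuts of $K_k$. So $M(C)/H\setminus Z=M^*(K_k)$. □

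Let $r$ be the rank function of $M(C)$. Let $R$ be the column matroid obtained when the fractions are replaced by generic ones, and let $\rho$ be its rank function. The next proof shows that $R$ is a matroid of the kind introduced by Rado [15].

**Lemma 2:** $0\le\rho(X)-r(X)\le\delta$ for all $X\subseteq J$, and the upper bound is attained.

**Proof:** For a set $U$ of rows with $|U|=|X|$, multilinearity gives

$$(3)\qquad \det C[U,X]=\sum_T \det B[U,T]\prod_{a\in T}\alpha_a ,$$

where $T$ runs over the choices of one arc from each process in $X$. So an independent set of $M(C)$ has representative arcs forming a forest.

Fix a *reference arc* in each process and divide its column by the fraction of that arc. The other $s$ arcs then have coefficients $\beta_a$ that generate $\mathbb Q(\alpha)$, and the products in (3) become distinct monomials in the $\beta_a$. For generic fractions these cannot cancel. Thus $X$ is independent in $R$ if and only if it has a representative forest. Consequently $r\le\rho$, and the bases of $R$ are the candidates.

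Extend an $R$-basis of $X$ to a candidate $S$. The nullity of $C_S$ is at least $\rho(X)-r(X)$, which proves the upper bound. A candidate of largest nullity attains it. □

### 4.2. Relations among the fractions

Representative arcs will now be chosen by minimizing a weight. The passage from determinants to weights by a valuation is taken from the theory of valuated matroids [5]. Optimal systems of representatives in Rado's construction are also studied polyhedrally in [11].

Let the ground set of a matroid be partitioned into blocks $A_j$, $j\in H\cup E$. A basis is *admissible* if it has exactly one element in each block of $H$ and at most one in each block of $E$. Its *trace* is the set of $j\in E$ whose blocks it meets.

**Lemma 3:** Let $M$ be graphic and have an admissible basis. Let $w$ be a weight vector such that $w\cdot z\neq0$ for every nonzero $\{0,\pm1\}$-vector $z$ with sum zero on each block. Then the traces of the minimum weight admissible bases are the bases of a graphic matroid on $E$.

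**Proof:** By (F3) the convex hull of the admissible bases is

$$\Pi=\{x\in P(M)\mid x(A_j)=1\ (j\in H),\ \ x(A_j)\le1\ (j\in E)\}.$$

Let $x^*$ be the average of the optimal admissible bases. It minimizes $w$ on $\Pi$. Let $P(M_1)$ be the face of $P(M)$ having $x^*$ in its relative interior. Then $M_1$ is graphic, and every optimal admissible basis is a basis of $M_1$.

Form a bipartite multigraph $\Gamma$ whose nodes are the components of $M_1$ and the blocks. Each element is an edge joining its component to its block. Suppose $\Gamma$ has a cycle. Alternating signs along it give a nonzero $\{0,\pm1\}$-vector $z$ with sum zero on each component and each block. By (F2), $x^*\pm\varepsilon z\in\Pi$ for small $\varepsilon>0$. Optimality gives $w\cdot z=0$, a contradiction. So $\Gamma$ is a forest.

In particular, two elements of one block lie in different summands of $M_1$, and they can be identified by (F4). In $\Gamma$ this folds two edges at a block into one, so the incidence graph of summands and blocks remains a forest. Repeat until every block is a single element. The result is a graphic matroid $M_2$ on $H\cup E$. Its bases are the sets of blocks met by those bases of $M_1$ that meet no block twice.

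Since $\Gamma$ is a forest, its nodes can be given numbers $\mu$ such that $w_a=\mu_W+\mu_j$ for each element $a$ with component $W$ and block $j$. All bases of $M_1$ have the same number of elements in a given component. So the weight of an admissible basis of $M_1$ is a constant plus the $\mu$-weight of its trace. The optimal traces are therefore the minimum $\mu$-weight bases of $M_2/H$. By (F1) and (F2) they are the bases of a graphic matroid. □

**Lemma 4:** If $M(C)$ has a minor $M^*(K_k)$, then $\kappa\ge (k-3)(k-4)/6$. In particular, $R$ never has a minor $M^*(K_5)$.

**Proof:** Write the minor as $M(C)/H\setminus Z$, with ground set $E$. Work over $\mathbb F=\mathbb Q(\alpha)$ and scale the columns as in lemma 2. Let $L$ be the projection of the kernel of $C_{H\cup E}$ on $\mathbb F^E$. By (F5) there are nonzero $d_e\in\mathbb F$ with

$$L=\{(d_ey_e)_{e\in E}\mid y\text{ a tension over }\mathbb F\}.$$

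*Removing the relations.* Choose $s-\kappa$ non-reference arcs whose coefficients $\beta_a$ form a transcendence basis of $\mathbb F$, and call them *free*. There are $\kappa$ other non-reference arcs. Whenever one of these belongs to a process in $H\cup E$, detach it and make it a one-arc process with coefficient one. Let $H'$ consist of $H$ and the new processes. Let $C'$ be the resulting matrix with columns $H'\cup E$, and let $L'$ be the projection of its kernel on $\mathbb F^E$.

The old kernel is obtained from the new one by imposing at most $\kappa$ linear equations. Hence

$$L\subseteq L',\qquad \dim L'\le k-1+\kappa .$$

Choose a row basis $U$ of $C'$ and a maximal independent set $H_0$ of columns in $H'$. Row operations bring $C'[U,H_0\cup E]$ to the form

$$\begin{bmatrix} I&*\\ O&Y_0\end{bmatrix},$$

where $Y_0$ has kernel $L'$ and full row rank $m$. Thus

$$(4)\qquad m\ge \tfrac12k(k-1)-(k-1)-\kappa .$$

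Multiply column $e$ of $Y_0$ by $d_e$ to obtain $Y$. The kernel of $Y$ contains all tensions, so the rows of $Y$ are circulations in $K_k$. It will be shown that

$$(5)\qquad 3(m+1)\le k(k-1).$$

This is clear for $m=0$, so let $m\ge1$.

*Choosing weights.* Give the free arcs distinct powers of two as weights $w_a$, and give all other arcs weight zero. Assign to each nonzero polynomial in the free $\beta_a$, with rational coefficients, the least weight of its monomials. This defines a valuation on the field generated by the free $\beta_a$. It extends to a real-valued valuation $\nu$ on the finite extension $\mathbb F$. Put $\nu(0)=\infty$.

Let $M$ be the graphic matroid represented by the rows $U$ of $B$ on the arcs of the processes $H_0\cup E$ of $C'$. Take these processes as blocks. The rank of $M$ is $|U|$, since $C'[U,H_0\cup E]$ has that rank. Obtain $w'$ from $w$ by adding $\nu(d_e)$ on every arc of block $e$, for each $e\in E$.

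Let $S\subseteq E$ with $|S|=m$. In the expansion (3) of $\det C'[U,H_0\cup S]$ the nonzero terms have distinct valuations. Therefore

$$\nu(\det Y_S)=\text{constant}+\min\{w'(T)\mid T\text{ an admissible basis with trace }S\}.$$

Each block has exactly one arc that is not free. So for a vector $z$ as in lemma 3, $w'\cdot z=w\cdot z$ is a nonempty signed sum of distinct powers of two, and is nonzero. By lemma 3 the sets $S$ minimizing $\nu(\det Y_S)$ are the bases of a graphic matroid $M^\circ$ of rank $m$.

*Counting edges.* Let $S_0$ be a minimizer and replace $Y$ by $Y_{S_0}^{-1}Y$. Now all maximal minors have nonnegative valuation, and by Cramer's rule so have all entries. Reduce this matrix to the residue field of $\nu$. The reduced matrix represents $M^\circ$, and its rows are still circulations in $K_k$.

A nonzero circulation in a simple graph uses at least three edges. Cocircuits are supports of vectors in the row space, so every cocircuit of $M^\circ$ has at least three elements. A connected graph representing $M^\circ$ therefore has $m+1$ nodes, all of degree at least three, and $k(k-1)/2$ edges. This proves (5).

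From (4) and (5),

$$\kappa\ge \tfrac16k(k-1)-k+2=\tfrac16(k-3)(k-4).$$

The last assertion follows by taking generic fractions and $k=5$. □

### 4.3. Spanning trees of small rank

Lemma 4 shows that a formulation has $R\ne M(C)$. The purpose of this section is to find how far apart the two rank functions must be.

An edge colouring of a complete graph without three-coloured triangles has a monochromatic spanning tree [8,9]. The following lemma extends this result from colourings to matroids. The colouring statement is the case $t=2$ for a matroid of rank at most two whose parallel classes are the colours.

**Lemma 5:** Let $t\ge2$, and let $M$ be a matroid on the edges of a complete graph in which every triangle of the graph is dependent. If every spanning tree has rank at least $t$ in $M$, then $M$ has a restriction $M(K_{t+1})$.

**Proof:** Pass to a minimal nonempty node set $U$ all of whose spanning trees have rank at least $t$. Then $|U|\ge t+1$. No edge $xy$ is a loop of the matroid, since otherwise it could be added to a spanning tree of $U-x$ of rank less than $t$. The hypothesis on triangles now reads:

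$(*)$ if two sides of a triangle are not parallel in $M$, their closure contains the third.

Fix $v\in U$. Let $F$ be the closure of a spanning tree of $U-v$ of rank less than $t$. No edge at $v$ lies in $F$, for then $F$ would contain a spanning tree of $U$. Regard $F$ as a connected graph on $U-v$. By $(*)$, consecutive edges of an induced path of $F$ are parallel in $M$. Hence all edges of such a path are parallel.

Let $Q$ be a largest clique of $F$ for which the edges $vq$, $q\in Q$, are independent. Let $S$ be the closure of these edges. By $(*)$, $S$ contains all edges within $Q$.

Suppose $|Q|<t$. The star at $v$ is a spanning tree, so some node $z$ has $vz\notin S$. Among the paths in $F$ from such a node to $Q$ take a shortest one, $z_0z_1\dots z_h$. It is induced, $h\ge1$, and $vz_i\in S$ for $i\ge1$.

The edges $z_0z_1\in F$ and $vz_1\notin F$ are not parallel, so their closure contains $vz_0$. It follows that $z_0z_1\notin S$. Consequently:

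$(**)$ no induced path of $F$ starting with $z_0z_1$ contains an edge of $S$.

Also $vz_0$ and $vz_1$ are independent, so $|Q|\ge2$ by the choice of $Q$.

Put $z'=z_{h-1}$. The nodes before $z'$ on the path have no neighbour in $Q$. If some $q\in Q$ were not adjacent to $z'$ in $F$, the path $z_0\dots z_hq$ would contradict $(**)$. So $z'$ is adjacent to all of $Q$. There are two cases.

- If $h=1$, then $Q+z_0$ contradicts the choice of $Q$.
- If $h\ge2$, then $vz'\in S$. Choose $q\in Q$ with $vq$ not parallel to $vz'$. By $(*)$, $z'q\in S$, so the path $z_0\dots z_{h-1}q$ contradicts $(**)$.

Hence $|Q|\ge t$. Keep $t$ nodes of $Q$ and consider the complete graph on these nodes and $v$.

No two sides of a triangle $vqq'$ are parallel, so it is a circuit. If $qq'$ and $qq''$ were parallel, then $vq''$ would lie in the closure of $vq$ and $vq'$, which is false. So all triangles are circuits. By induction, the closure of a path contains the edge joining its ends. Thus every cycle is dependent. Every spanning tree spans the star at $v$, so it has rank $t$ and is independent. This restriction is $M(K_{t+1})$. □

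**Lemma 6:** Let $t\ge2$, and let $M$ be a matroid on the edges of $K_k$ without a minor $M(K_{t+1})$. Put $f(X)=\operatorname{rank}_M X-\operatorname{rank}_{M(K_k)}X$. Then

$$\max f-\min f\ \ge\ (k-t)/3 .$$

**Proof:** Start with $X=\emptyset$ and with $V$ the set of all nodes. As long as some triangle on $V$ is independent in $M/X$, add its edges to $X$ and remove two of its nodes from $V$.

At every stage each component of the spanning subgraph with edge set $X$ contains exactly one node of $V$. So each step raises the rank of $X$ by three in $M$ and by two in $M(K_k)$. If the procedure stops after $d$ steps, then $|V|=k-2d$ and

$$f(X)-f(\emptyset)=d .$$

Now all triangles on $V$ are dependent in $M/X$. By lemma 5 some spanning tree $T$ of $V$ has rank at most $t-1$ in $M/X$. Adding $T$ to $X$ raises the rank in $M(K_k)$ by $k-2d-1$. Hence

$$f(X)-f(X\cup T)\ge k-2d-t .$$

Twice the first relation plus the second gives $3(\max f-\min f)\ge k-t$. □

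**Lemma 7:** If $M(C)$ has a minor $M^*(K_k)$, then $\delta\ge\lfloor (k-2)/3\rfloor$.

**Proof:** Write the minor as $M(C)/H\setminus Z$ on $E$, and put $M=(R/H\setminus Z)^*$. By lemma 4, $M$ has no minor $M(K_5)$. For $X\subseteq E$,

$$\operatorname{rank}_M X=|X|+\rho(H\cup(E-X))-\rho(H\cup E).$$

The same formula with $r$ in place of $\rho$ gives the rank of $X$ in $M(K_k)$. So the function of lemma 6 is

$$f(X)=(\rho-r)(H\cup(E-X))-(\rho-r)(H\cup E).$$

By lemma 2 its values lie in an interval of length $\delta$. Lemma 6 with $t=4$ gives $\delta\ge\lceil (k-4)/3\rceil=\lfloor (k-2)/3\rfloor$. □

### 4.4. A formulation with small defect

**Lemma 8:** Problem (2) has a formulation with $\delta\le\lfloor (k-1)/3\rfloor$ and $\kappa=(k-1)^2$.

**Proof:** *The network.* Let $\sigma_u\in\{0,\pm1\}^E$ be the tension of the potential that is one at $u$ and zero elsewhere. Put $\varepsilon=1/(3k)$. For $u=1,\dots,k-1$ choose a vector $g_u$ supported on the edges at $u$. Choose the $(k-1)^2$ nonzero entries algebraically independent in the interval $(\varepsilon,2\varepsilon)$. Put $h_u=g_u+\varepsilon\sigma_u$. Both vectors are positive on the edges at $u$ and have sum less than one.

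Take a root $o$, a node for each $e\in E$, and for each $u\ge1$ a blending node $u'$ and a refining node $u''$. The arcs are:

1. transportation arcs $(e,o)$, $(u',u'')$ and $(o,u'')$. These form a spanning tree.
2. blending arcs $(e,u')$ with fraction $g_{ue}$ for the edges $e$ at $u$, and $(o,u')$ with the remaining fraction.
3. refining arcs $(u'',e)$ with fraction $h_{ue}$ for the edges $e$ at $u$, and $(u'',o)$ with the remaining fraction.

All supplies are zero. Arc $(e,o)$ has the bounds of $y_e$, the arcs $(o,u'')$ are fixed at zero, and the other bounds are too wide to be active.

The blending and refining processes of $u$ then have a common level $\lambda_u$. Conservation at the nodes $e$ says that the flows on the arcs $(e,o)$ form the vector $\sum_u\lambda_u(h_u-g_u)=\varepsilon\sum_u\lambda_u\sigma_u$, which is an arbitrary tension. So this network is a formulation. It has $s=2(k-1)^2$ and transcendence degree $(k-1)^2$, whence $\kappa=(k-1)^2$.

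*The defect.* Delete the redundant row $o$, and write $\mathbf 1_i$ for the unit vector of node $i$. The column of $(e,o)$ is $\mathbf 1_e$. The four columns belonging to $u$ are

$$g_u-\mathbf 1_{u'},\qquad \mathbf 1_{u'}-\mathbf 1_{u''},\qquad -\mathbf 1_{u''},\qquad \mathbf 1_{u''}-h_u .$$

Let $X\subseteq J$. The rank of $C_X$ is the rank of its rows $u',u''$ $(u\ge1)$, plus the dimension of the part of its column space that vanishes in those rows. The first term does not depend on the fractions. The part in question is spanned by the $\mathbf 1_e$ with $(e,o)\in X$ and, for each $u$, by one of the sets

$$\emptyset,\quad\{g_u\},\quad\{h_u\},\quad\{h_u-g_u\},\quad\{g_u,\ h_u-g_u\}.$$

Which set occurs depends only on $X$. Let $D$ have the vectors of these sets as columns, with the rows $e$ for which $(e,o)\in X$ deleted. The same reduction applies to generic fractions. So $\rho(X)-r(X)$ is the generic rank of $D$ minus its actual rank.

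Take a largest matching of columns of $D$ to rows, where a column of $u$ may be matched to an edge at $u$. Its size $\tau$ is an upper bound for the generic rank.

Let $U_1$ be the set of nodes $u$ with a matched column $h_u-g_u=\varepsilon\sigma_u$, and let $E_1$ be the rows matched to these columns. The kernel of the corresponding square submatrix consists of the potentials that vanish outside $U_1$ and are constant along $E_1$. Its dimension is the number of components of the spanning subgraph with edge set $E_1$ that lie inside $U_1$. Because of the matching, such a component has at least as many edges as nodes, and therefore at least three nodes. So the submatrix has nullity at most $\lfloor (k-1)/3\rfloor$.

Each $u$ has at most one further matched column, $g_u$ or $h_u$. Substitute rational values for the entries of the $g_u$ so that each such column becomes the unit vector of its matched row. By algebraic independence this cannot raise the rank of $D$. After the substitution the rank is at least $\tau-\lfloor (k-1)/3\rfloor$. Hence $\rho(X)-r(X)\le\lfloor (k-1)/3\rfloor$, and lemma 2 completes the proof. □

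## 5. Conclusion

Lemmas 1, 4, 7 and 8 together give:

**Theorem:** Let $k\ge5$, and let the potential problem (2) be strictly feasible. Every processing network that formulates it in the sense of chapter 2 satisfies

$$\delta\ge\left\lfloor\frac{k-2}{3}\right\rfloor,\qquad \kappa\ge\frac{(k-3)(k-4)}{6}.$$

Some formulation satisfies $\delta\le\lfloor (k-1)/3\rfloor$ and $\kappa=(k-1)^2$.

Thus every formulation has a subgraph of the shape described in [12] that cannot be made a basis by exchanging fewer than $\lfloor (k-2)/3\rfloor$ columns. The proof of lemma 1 works for any simple graph, so both lower bounds also hold for the strictly feasible potential problem on any simple graph with a $K_k$ minor.

The two bounds on the defect coincide unless $k\equiv1\pmod 3$. In that case they differ by one, and the exact value is left open.

## References

1. *Bixby, R.E. and W.H. Cunningham,* Converting Linear Programs to Network Problems, Math. of Oper. Res. 5 (1980) 321-357.

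2. *Brylawski, T.H. and D. Lucas,* Uniquely Representable Combinatorial Geometries, Teorie Combinatorie, Accademia Nazionale dei Lincei, Rome, 1976, 83-104.

3. *Chen, C.-H.J. and M. Engquist,* A Primal Simplex Approach to Pure Processing Networks, Management Science 32 (1986) 1582-1598.

4. *Cunningham, W.H.,* Binary Matroid Sums, Quart. J. Math. Oxford 30 (1979) 271-281.

5. *Dress, A.W.M. and W. Wenzel,* Valuated Matroids, Advances in Math. 93 (1992) 214-250.

6. *Edmonds, J.,* Submodular Functions, Matroids, and Certain Polyhedra, Combinatorial Structures and their Applications, Gordon and Breach, New York, 1970, 69-87.

7. *Feichtner, E.M. and B. Sturmfels,* Matroid Polytopes, Nested Sets and Bergman Fans, Portugaliae Math. 62 (2005) 437-468.

8. *Gallai, T.,* Transitiv orientierbare Graphen, Acta Math. Acad. Sci. Hungar. 18 (1967) 25-66.

9. *Gyárfás, A. and G. Simonyi,* Edge Colorings of Complete Graphs without Tricolored Triangles, J. Graph Theory 46 (2004) 211-216.

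10. *Holzhauser, M., S.O. Krumke and C. Thielen,* Maximum Flows in Generalized Processing Networks, J. Combin. Optim. 33 (2017) 1226-1256.

11. *Husić, E., G. Loho, B. Smith and L.A. Végh,* On Complete Classes of Valuated Matroids, Proceedings SODA 2022, arXiv:2107.06961.

12. *Koene, J.,* Processing Networks: Introduction and Basis Structure, Memorandum COSOR 81-06, Eindhoven University of Technology, 1981.

13. *Koene, J.,* Minimal Cost Flow in Processing Networks, a Primal Approach, Ph.D. thesis, Eindhoven University of Technology, 1982.

14. *Oxley, J.,* Matroid Theory, second edition, Oxford University Press, Oxford, 2011.

15. *Rado, R.,* A Theorem on Independence Relations, Quart. J. Math. Oxford 13 (1942) 83-89.

16. *de Sousa, J. and D.J.A. Welsh,* A Characterisation of Binary Transversal Structures, J. Math. Anal. Appl. 40 (1972) 55-59.

17. *Whitney, H.,* Non-separable and Planar Graphs, Trans. Amer. Math. Soc. 34 (1932) 339-362.
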